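# Pseudospectra and the Optimal Convergence Rate of Inexact Polynomial Restart Krylov Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for restarted Krylov eigensolvers predict a rate governed by the Green's function of a set, often a pseudospectrum, that contains the unwanted eigenvalues. In exact arithmetic these bounds have no converse for an individual matrix, since shifts placed at the unwanted eigenvalues end the iteration. We prove a converse for restarts subject to worst-case errors of relative size $\varepsilon$.

Fix a matrix and a subspace dimension. For nine tenths of the starting vectors, no rule for choosing filters can improve by more than a prescribed margin on the rate set by the large connected components of an unwanted pseudospectrum. The rule may know the matrix and every iterate exactly. For fixed subspace dimension, the level of this pseudospectrum is below $\varepsilon$ by a factor polynomial in the problem parameters.

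If all components are large, and the wanted eigenvalues are nonderogatory and fit in the subspace, periodic shifts attain the corresponding rate at a level above $\varepsilon$ by a similar factor. For a Toeplitz family the two bounds meet in the limit. In one example with a perfectly conditioned wanted eigenvalue, every rule of fixed subspace dimension can be stalled for exponentially many restarts.

**Key words.** Krylov subspaces, implicit restarting, containment gap, pseudospectra, harmonic measure, lower bounds

**AMS subject classification.** 15A18, 30C85, 31A15, 65F15, 65G50

## 1. Introduction.

A restarted Krylov method seeks an invariant subspace of $A\in\mathbb C^{n\times n}$ within the spaces
$$\mathcal K_\ell(A,x)=\operatorname{span}\{x,Ax,\dots,A^{\ell-1}x\}.$$
It holds $\ell$ fixed and repeatedly replaces $x$ by $\phi(A)x$. The roots of the filter polynomial $\phi$ are called shifts.

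Beattie, Embree, and Sorensen [2], building on [1], showed that suitable shifts give convergence at a rate determined by the Green's function of a set enclosing the unwanted eigenvalues. For nonnormal matrices they take this set to be a pseudospectrum. Their bounds suggest that sensitivity of the unwanted eigenvalues is an essential obstacle. In their experiments, shifts drawn from a pseudospectrum succeed where shifts drawn from the true spectrum fail.

Upper bounds cannot establish that an obstacle is essential. In exact arithmetic, fewer than $n$ well-chosen shifts remove the unwanted component entirely, whatever the pseudospectra may be. Pseudospectral bounds can also be far from sharp for unrestarted iterations [6]. Do pseudospectra limit what restarting can achieve, or only what this analysis can prove?

Earlier work addresses this question in three ways. First, a particular rule may fail, as Embree showed for exact shifts [5]. Second, there are lower bounds over classes of matrices [3, 4]. Chen et al. [3] relate the cost of solving linear systems to the Green's function of a set, but the hard normal matrix is constructed to suit that set. Third, one may study a prescribed polynomial or recurrence under perturbation. Higham and Knight connect computed matrix powers with pseudospectra [9]; see also [18]. Greenbaum relates finite precision Lanczos recurrences to small intervals about the eigenvalues [8], and Musco, Musco, and Sidford bound from below the degree of polynomials that are accurate on such intervals [11].

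None of these results constrains an arbitrary adaptive rule on a given matrix. The natural argument is to perturb $A$ so that an eigenvalue appears where the filter is large. That argument fails, because an adaptive rule can remove the new eigenvalue with one shift.

Our main result, Theorem 3.1, is a lower bound for a given matrix and all rules. It assumes that each restart may commit an error of relative size $\varepsilon$, chosen unfavorably. The proof follows the components of the iterate along a continuum of left pseudo-eigenvectors and averages their logarithms against harmonic measure. A shift can lower this average, relative to the wanted component, by at most the value of the Green's function. The residuals of the pseudo-eigenvectors might lower it further, but Jensen's formula shows that an error of suitable phase masks them.

Theorem 3.6 supplies an upper bound that survives the same errors. When the unwanted pseudospectrum has no small components and the wanted eigenvalues are nonderogatory, the optimal rate then lies between the rates of two pseudospectra with levels on either side of $\varepsilon$ (Corollary 3.7).

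Throughout, $\|\cdot\|$ is the two-norm and $A$ is scaled so that $\|A\|\le1$. We write $\mathcal P_k$ for the polynomials of degree at most $k$, $\|q\|_F=\max_F|q|$, and $F^{+h}$ for the closed $h$-neighborhood of $F$. Divided differences are denoted $q[z,\zeta]=(q(\zeta)-q(z))/(\zeta-z)$. The letters $C$ and $c$ denote positive absolute constants.

## 2. Inexact Restarts and the Unwanted Pseudospectrum.

Divide the eigenvalues into two nonempty groups, *good* and *bad*. Let $\mathcal X_g$ and $\mathcal X_b$ be the maximal invariant subspaces, with spectral projectors $P_g$ and $P_b$, and put $m=\dim\mathcal X_g$. Recall that $\|P_g\|=\|P_b\|$. For a unit starting vector $v$, let $\mathcal U_g\subseteq\mathcal X_g$ be the smallest invariant subspace containing $P_gv$. As in [2], convergence is measured by the containment gap
$$\delta(\mathcal W,\mathcal V)=\max_{w\in\mathcal W,\ \|w\|=1}\operatorname{dist}(w,\mathcal V).$$

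Let the columns of $Q$ be an orthonormal basis of $\mathcal X_g^\perp$, and set $A_b=Q^*AQ$. Then $Q^*A=A_bQ^*$, and the eigenvalues of $A_b$ are the bad ones. Write
$$|x|_b=\|Q^*x\|=\operatorname{dist}(x,\mathcal X_g).$$
The *unwanted pseudospectrum* at level $\eta>0$ is
$$\Lambda_\eta=\{z:\sigma_{\min}(A_b-z)\le\eta\}.$$
Each of its components contains a bad eigenvalue, and $\Lambda_\eta^{+h}\subseteq\Lambda_{\eta+h}$; see [18]. For $z\in\Lambda_\eta$ we choose, measurably in $z$, a unit vector $u_z$ with
$$u_z\perp\mathcal X_g,\qquad \|u_z^*(A-z)\|\le\eta. \tag{2.1}$$

### 2.1. Restart Rules and Their Errors.

Start from $x_0=v$. At the $r$th restart, a *rule* chooses a filter $\phi_r$ with $1\le\deg\phi_r\le\ell$. The choice may depend in any way on $A$ and $x_0,\dots,x_{r-1}$. This includes exact shifts [16], their Krylov–Schur form [17], and harmonic, refined, or Leja shifts. Put $\Phi_r=\phi_1\cdots\phi_r$ and $N_r=\deg\Phi_r$.

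The next vector $x_r$ approximates $w=\phi_r(A)x_{r-1}$. We say that it has an *$\varepsilon$-error of order $k$* if
$$\|p(A)(x_r-w)\|\le\varepsilon\,|p(A)w|_b\qquad\text{for all }p\in\mathcal P_{k-1}. \tag{2.2}$$
Order $k=1$ asks only that the starting vector be accurate, as in an explicit restart. Order $k=\ell$ asks that every vector of the new Krylov subspace be accurate. This is appropriate for implicit restarts, which store a basis of the subspace.

These errors are deliberately mild, since milder errors make a lower bound stronger. At order $\ell$, each basis vector changes by a relative amount of at most $\varepsilon$, and the perturbed basis still spans an exact Krylov subspace of $A$. Moreover, the error in a vector shrinks as that vector approaches $\mathcal X_g$. Hence (2.2) imposes no floor on the attainable gap.

For given $A$, $v$, and $\ell$, the *optimal rate* is
$$R_k(\varepsilon)=\inf_{\text{rules}}\ \sup_{\text{errors (2.2)}}\ \limsup_{r\to\infty}\ \delta\big(\mathcal X_g,\mathcal K_\ell(A,x_r)\big)^{1/N_r}.$$

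### 2.2. Tools from Potential Theory.

For a compact set $F$ of positive capacity, define
$$g_F(z)=\sup\{k^{-1}\log|q(z)|:\ k\ge1,\ q\in\mathcal P_k,\ \|q\|_F\le1\}.$$
On the unbounded component of $\mathbb C\setminus F$ this is the Green's function with pole at infinity, and elsewhere it is zero [14]. The rate associated in [2] with the unwanted pseudospectrum is
$$\rho(\eta)=\max_{\lambda\text{ good}}e^{-g_{\Lambda_\eta}(\lambda)}.$$

Suppose $\operatorname{dist}(\lambda,F)\ge d>0$. Let $\omega$ be harmonic measure at $\lambda$ for the complement of $F$, a probability measure on $F$. Then
$$\int\log|z-\sigma|\,d\omega(z)\ge\log\max\{d,|\lambda-\sigma|\}-g_F(\lambda)\qquad(\sigma\in\mathbb C). \tag{2.3}$$
With $|\lambda-\sigma|$ in place of the maximum, this is the balayage inequality [14, sect. II.4]. The stated form follows from the minimum principle, since the left side is harmonic for $|\sigma-\lambda|<d$.

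If, in addition, every component of $F$ has diameter at least $d$, we have two standard consequences of Beurling's projection theorem [7, Chap. III]:
$$\omega\{z:|z-\sigma|\le h\}\le C\sqrt{h/d},\qquad \max_{F^{+h}}g_F\le C\sqrt{h/d}. \tag{2.4}$$
The second does not involve $\lambda$. Together with the definition of $g_F$, it gives
$$g_F\le g_{F^{+h}}+C\sqrt{h/d}. \tag{2.5}$$

## 3. Convergence of Inexact Polynomial Restart Methods.

Two questions determine the optimal rate.

> How slowly can errors of size $\varepsilon$ force the best rule to converge?

> What rate can well-chosen shifts guarantee in spite of those errors?

### 3.1. A Lower Bound for All Restart Rules.

**Theorem 3.1.** *Let $\lambda$ be a good eigenvalue, and let $\varepsilon,\beta,d\in(0,1]$. Let $F\subseteq\Lambda_\eta$ be compact, of positive capacity, and at distance at least $d$ from $\lambda$. Put*
$$g=g_F(\lambda),\qquad H=\max\{2,\ \ell,\ 1/\beta,\ 1/d,\ \log(n/\varepsilon)\}.$$
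*Assume one of the following, where $C$ is a sufficiently large absolute constant.*

*(a) $k=\ell$, every component of $F$ has diameter at least $d$, and $\eta\le\varepsilon n^{-1/2}H^{-C\ell}$.*

*(b) $k=1$ and $\eta\le\varepsilon^2n^{-1}(He^g)^{-C\ell}$.*

*Then at least nine tenths of the unit vectors $v$, in the uniform measure, have the following property. For every restart rule there are $\varepsilon$-errors of order $k$ such that, for all $r\ge0$,*
$$\delta\big(\mathcal U_g,\mathcal K_\ell(A,x_r)\big)\ \ge\ \frac{e^{-(N_r+\ell-1)g-\beta r}}{220\sqrt n\,\|P_g\|}. \tag{3.1}$$

The proof occupies the rest of this subsection. In case (b), replace $H$ by $He^g$. For a large absolute constant $C_0$, set
$$\nu=H^{-C_0},\qquad t=\nu^{8\ell},\qquad \chi=\varepsilon t\nu^5/\sqrt n,\qquad \widehat\eta=\ell\eta.$$
We take $C_0$ large enough that $\nu\le\min\{1/9,\,d/4,\,\beta/2\}$ and
$$2\nu+7\nu\log\frac{10}{t^2\chi}+4\ell\nu\le\frac\beta2. \tag{3.2}$$
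This is possible because the left side is $O(C_0H^{2-C_0})$. If the constant in the theorem is large compared with $C_0$, then
$$\widehat\eta\le\nu^2t\chi\ \text{ in case (a)},\qquad \widehat\eta\le\nu^2t\chi^2\ \text{ in case (b)}. \tag{3.3}$$

Define the *size* of $s(z)=s_0\prod_i(z-\sigma_i)$ by
$$\langle s\rangle=|s_0|\prod_i(2+|\sigma_i|).$$
Size is multiplicative. For $z\in F$ we have $|z|\le2$, and therefore
$$|s(z)|\le\langle s\rangle,\qquad \|s(A)\|\le\langle s\rangle,\qquad \|s[z,A]\|\le\tfrac12(\deg s)\langle s\rangle. \tag{3.4}$$
The last inequality comes from the product rule for divided differences.

**Lemma 3.2.** *Let $s\in\mathcal P_{2\ell}$ have size one. Then $\omega\{|s|<t\}\le1/4$. In case (a), moreover,*
$$\omega\{|s|<t\}\le\nu,\qquad \int\log^+(t/|s|)\,d\omega\le4\ell\nu.$$

*Proof.* The function $|s|$ is a product of at most $2\ell$ factors $|z-\sigma|/(2+|\sigma|)$, each at most one on $F$.

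Consider case (a). A factor is at least $3/7$ if $|\sigma|\ge5$, and at least $|z-\sigma|/7$ otherwise. By (2.4), it is below $\tau$ on a set of measure at most $C\sqrt{\tau/d}$. Thus, for $0<\tau\le1$ and $C_0$ large,
$$\omega\{|s|<t\tau\}\le2C\ell d^{-1/2}(t\tau)^{1/(4\ell)}\le\nu\,\tau^{1/(4\ell)}.$$
Setting $\tau=1$ gives the first bound. Integrating against $d\tau/\tau$ gives the second.

In case (b), use $2+|\sigma|\le(4/d)\max\{d,|\lambda-\sigma|\}$ in (2.3). This gives
$$\int\log(1/|s|)\,d\omega\le2\ell\log(4e^g/d)\le2\ell\log(1/\nu),$$
and Markov's inequality completes the proof. □

It would be natural to follow the numbers $u_z^*x_r$. However, an implicit restart allows $x_r$ to be dominated by a few converged eigenvectors, and the errors permitted by (2.2) may then be far smaller than $\eta|x_r|_b$. We therefore observe $x_r$ through a polynomial that removes its dominant part.

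Call $(x,p,\mu)$ a *state* if $p\in\mathcal P_{k-1}$ has size one, $\mu>0$, $|p(A)x|_b\le2\mu$, and
$$\omega\{z:|u_z^*p(A)x|<\chi\mu\}\le3\nu.$$
The *height* of the state is
$$\Psi=\int\log\frac{\max\{|u_z^*p(A)x|,\ \widehat\eta\mu\}}{|p(z)|}\,d\omega(z),$$
which is finite by (2.3). The next lemma shows that little height is lost when the observing polynomial is changed.

**Lemma 3.3.** *Let $(x,p,\mu)$ be a state of height $\Psi$, and let $s\in\mathcal P_{2\ell}$ have size one. Then*
$$|s(A)x|_b\ge t\chi\mu/2. \tag{3.5}$$
*Suppose further that $\mu'\ge|s(A)x|_b$, and that $B$ is a bounded measurable function on $F$ satisfying*
$$B(z)\ge\max\{|u_z^*s(A)x|,\ \widehat\eta\mu'\},\qquad \omega\{B<\chi\mu'\}\le2\nu.$$
*Then*
$$\int\log B\,d\omega\ge\Psi+\int\log|s|\,d\omega-\beta/2. \tag{3.6}$$

*Proof.* Write $a(z)=\max\{|u_z^*p(A)x|,\widehat\eta\mu\}$ and $b(z)=u_z^*s(A)x$. We use the identity
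$$s(z)p(A)-p(z)s(A)=(A-z)\big(p[z,A]\,s(A)-s[z,A]\,p(A)\big).$$
By (2.1) and (3.4), the row vectors $u_z^*(A-z)p[z,A]$ and $u_z^*(A-z)s[z,A]$ have norm at most $\widehat\eta$. Both annihilate the invariant subspace $\mathcal X_g$. Hence, for every $\mu'\ge|s(A)x|_b$,
$$|s|\,a\le|p|\,|b|+3\widehat\eta(\mu+\mu')\qquad\text{on }F. \tag{3.7}$$

Since $3\nu+1/4<1$, some point of $F$ has $a\ge\chi\mu$ and $|s|\ge t$. At that point, (3.7) with $\mu'=|s(A)x|_b$ gives
$$t\chi\mu\le\mu'+3\widehat\eta(\mu+\mu').$$
As $\widehat\eta\le t\chi/81$, this proves (3.5).

Now let $\mu'$ and $B$ be as in the statement. We claim that, outside a set of measure at most $7\nu$,
$$3\widehat\eta(\mu+\mu')\le\nu\max\{|s|a,\ |p|B\}. \tag{3.8}$$

In case (a), discard the four sets on which $a<\chi\mu$, $B<\chi\mu'$, $|s|<t$, and $|p|<t$. Their total measure is at most $7\nu$. Elsewhere the maximum in (3.8) is at least $t\chi\max\{\mu,\mu'\}$, and (3.3) gives the claim.

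In case (b), $|p|\equiv1$. By (3.5) and (3.3), the left side of (3.8) is at most $9\widehat\eta\mu'/(t\chi)\le\nu\chi\mu'$. It suffices to discard the set on which $B<\chi\mu'$.

Where (3.8) holds, (3.7) implies
$$\log\frac{|s|a}{|p|B}\le-\log(1-\nu)\le2\nu.$$
On all of $F$, the inequalities (3.7), (3.5), and $B\ge\widehat\eta\mu'$ give $|s|a\le10B/(t\chi)$. Thus on the discarded set,
$$\log\frac{|s|a}{|p|B}\le\log\frac{10}{t^2\chi}+\log^+\frac t{|p|}.$$
The last term has integral at most $4\ell\nu$ in case (a), and it vanishes in case (b). Integrating and applying (3.2) yields (3.6). □

All our errors will point in one fixed direction. Let $y$ be a unit vector with $y^*A=\lambda y^*$, and let $\Pi$ be the orthogonal projector onto $y^\perp$. For $z\in F$,
$$d-\eta\le\|u_z^*(A-\lambda)\|=\|(\Pi u_z)^*(A-\lambda)\|\le2\|\Pi u_z\|,$$
so $\|\Pi u_z\|\ge d/4$.

A coordinate of a uniformly random complex unit vector in at most $n$ dimensions has modulus below $\tau$ with probability at most $n\tau^2$. Averaging over the unit sphere of $y^\perp$, we therefore find a unit vector $\xi\perp y$ with
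$$\omega\{z:|u_z^*\xi|<\nu^2/\sqrt n\}\le16\nu^4/d^2\le\nu. \tag{3.9}$$

**Lemma 3.4.** *Let $(x,p,\mu)$ be a state of height $\Psi$, and let $\phi\in\mathcal P_\ell$ be nonzero. There is a state $(x',q,\mu')$ such that $x'-\phi(A)x$ is a multiple of $\xi$, is an $\varepsilon$-error of order $k$, and the new height satisfies*
$$\Psi'\ge\Psi+\int\log|\phi|\,d\omega-\beta.$$

*Proof.* By scaling we may assume $\langle\phi\rangle=1$. Put $w=\phi(A)x$. By (3.5), the infimum of $|q(A)w|_b$ over $q\in\mathcal P_{k-1}$ of size one is positive. Choose such a $q$ for which $\mu'=|q(A)w|_b$ is at most twice this infimum, and set
$$x'=w+\tfrac12\varepsilon\mu'e^{i\theta}\xi.$$
For every $\theta$ and every $\widetilde p\in\mathcal P_{k-1}$,
$$\|\widetilde p(A)(x'-w)\|\le\tfrac12\varepsilon\mu'\langle\widetilde p\rangle\le\varepsilon|\widetilde p(A)w|_b.$$
Thus (2.2) holds, and $|q(A)x'|_b\le2\mu'$. It remains to choose $\theta$.

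Write $u_z^*q(A)x'=b_0(z)+e^{i\theta}b_1(z)$, where
$$b_0(z)=u_z^*q(A)w,\qquad b_1(z)=\tfrac12\varepsilon\mu'u_z^*q(A)\xi.$$
We have $|u_z^*q(A)\xi|\ge|q(z)||u_z^*\xi|-\widehat\eta$. Apply (3.9) and Lemma 3.2, noting that $|q|\equiv1$ in case (b). Outside a set of measure at most $2\nu$, we obtain
$$|b_1|\ge\frac{\varepsilon\mu't\nu^2}{4\sqrt n}\ge\frac{\chi\mu'}{\nu^2}. \tag{3.10}$$
Hence Lemma 3.3 applies with $s=q\phi$ and $B=\max\{|b_0|,|b_1|,\widehat\eta\mu'\}$.

Let $\theta$ be uniformly random. For fixed $z$, the event $|b_0+e^{i\theta}b_1|<\nu^2|b_1|$ has probability at most $\nu^2$. By Markov's inequality, with probability at least $1-\nu$ it occurs only on a set of $\omega$-measure at most $\nu$. For every such $\theta$, (3.10) shows that $(x',q,\mu')$ is a state.

Finally, consider
$$Y(\theta)=\int\log\frac{\max\{|b_0+e^{i\theta}b_1|,\ \widehat\eta\mu'\}}{B}\,d\omega .$$
Clearly $Y\le\log2$. By Jensen's formula, the mean of $\log|b_0+e^{i\theta}b_1|$ over $\theta$ is $\log\max\{|b_0|,|b_1|\}$, so the mean of $Y$ is nonnegative. The mean of $Y$ over the angles that produce a state is therefore at least $-\nu\log2/(1-\nu)>-\nu$. Choose one of these angles with $Y\ge-\nu$. By (3.6),
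$$\Psi'=Y+\int\log B\,d\omega-\int\log|q|\,d\omega\ge\Psi+\int\log|\phi|\,d\omega-\frac\beta2-\nu.\qquad□$$

*Proof of Theorem 3.1.* For a uniformly random unit vector $v$, the coordinate bound above gives $\mathbb E\,|u_z^*v|^{-1}\le2\sqrt n$. Hence, with probability at least $1-\frac1{20}-\frac1{25}$,
$$\int\frac{d\omega(z)}{|u_z^*v|}\le40\sqrt n,\qquad |y^*v|\ge\frac1{5\sqrt n}. \tag{3.11}$$
Fix such a $v$. The triple $(v,1,1)$ is a state, because $40\sqrt n\,\chi\le3\nu$. By Jensen's inequality its height is at least $-\log(40\sqrt n)$.

Each time the rule chooses a filter, choose the error by Lemma 3.4. The height after $r$ restarts satisfies
$$\Psi_r\ge-\log(40\sqrt n)+\int\log|\Phi_r|\,d\omega-\beta r.$$
For nonzero $\psi\in\mathcal P_{\ell-1}$, apply Lemma 3.3 once more, with $s=\psi/\langle\psi\rangle$ and the constant function $B=\mu'=|s(A)x_r|_b$. Then apply (2.3) to each root of $\psi\Phi_r$. The result is
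$$|\psi(A)x_r|_b\ \ge\ \frac{|\psi(\lambda)\Phi_r(\lambda)|}{40e\sqrt n}\,e^{-(N_r+\ell-1)g-\beta r}. \tag{3.12}$$

Now choose $\psi\in\mathcal P_{\ell-1}$ to minimize $\Delta=\|\psi(A)x_r-P_gv\|$. The gap in (3.1) is at least $\Delta/\|P_g\|$. If $\Delta>|y^*v|/2$, then (3.1) follows from (3.11).

Suppose instead that $\Delta\le|y^*v|/2$. Since $\xi\perp y$, we have $y^*x_r=\Phi_r(\lambda)y^*v$. Also $y^*P_gv=y^*v$. It follows that $|\psi(\lambda)\Phi_r(\lambda)|\ge1/2$. Because $\Delta\ge|\psi(A)x_r|_b$ and $80e<220$, (3.12) gives (3.1). □

### 3.2. An Upper Bound That Survives Errors.

To attain the pseudospectral rate in the presence of errors, the shifts must be ordered so that all partial products are controlled. This concern is familiar from Newton interpolation [12]. We use the determinantal coupling by which Shah and Urschel obtain row orderings of polynomial growth in Gaussian elimination [15].

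**Lemma 3.5.** *Let $\Omega\subseteq\{|z|\le2\}$ be a compact union of closed disks of radius $h\le1$. Let $N\ge1$ and $M=2^{15}N^8/h^2$. There are $\sigma_1,\dots,\sigma_N\in\Omega$ with the following property. Define $\pi_0=1$ and $\pi_j=c_j(z-\sigma_j)\pi_{j-1}$, where $c_j>0$ makes $\|\pi_j\|_\Omega=1$. Then $c_j\le M$, and for $0\le i\le j\le N$,*
$$\|\pi_j/\pi_i\|_\Omega\le M,\qquad |\pi_j(\zeta)|\ge M^{-1}e^{jg_\Omega(\zeta)}\quad\text{if }\operatorname{dist}(\zeta,\Omega)\ge h.$$

*Proof.* Let $q\in\mathcal P_j$. Its growth outside a disk of radius $h$ gives $|q|\le e\|q\|_\Omega$ on $\Omega^{+h/j}$. It follows that
$$|q[z,\sigma]|\le(4j/h)\|q\|_\Omega\qquad(z,\sigma\in\Omega). \tag{3.13}$$
This is immediate when $|z-\sigma|\ge h/j$, and otherwise follows from the maximum principle on the disk of radius $h/j$ about $\sigma$. Taking $q=\pi_j$ and $\sigma=\sigma_j$ gives $c_j\le4j/h$ for any choice of shifts in $\Omega$.

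Let $Z$ be a set of $N+1$ Fekete points of $\Omega$, so that $\|q\|_\Omega\le\sum_{z\in Z}|q(z)|$ for $q\in\mathcal P_N$. For $X\subseteq Z$, let $V(X)$ be the modulus of its Vandermonde determinant. Give the $j$-element subsets probabilities proportional to $V(X)^2$. This is the determinantal measure of the subspace $\mathcal P_{j-1}|_Z$ of $\mathbb C^Z$.

Determinantal measures of nested subspaces can be coupled so that the random sets are nested ([10, Thm. 6.2] with Strassen's theorem). We thus obtain a random chain $X_1\subset\dots\subset X_N$ with these marginals. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{\sigma\in X_j}\ \sum_{z\in Z\setminus X_j}\frac{V(X_j\cup\{z\}\setminus\{\sigma\})}{V(X_j)}\le j(N+1-j)\le N^2.$$
For some chain, all $N$ of these double sums are at most $N^3$. Order the shifts along that chain. Each ratio equals $|\pi_j(z)|/(|z-\sigma||\pi_j'(\sigma)|)$. Since $|z-\sigma|\le4$ and $\sum_Z|\pi_j|\ge1$, we conclude that
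$$\sum_{i\le j}|\pi_j'(\sigma_i)|^{-1}\le4N^3.$$

For any polynomial $q$ and $j\ge1$, partial fractions give
$$\frac{q(z)}{\pi_j(z)}=\sum_{i\le j}\frac{q[z,\sigma_i]}{\pi_j'(\sigma_i)}+\sum_{i\le j}\frac{q(\sigma_i)}{\pi_j'(\sigma_i)(z-\sigma_i)}. \tag{3.14}$$
The first sum is the polynomial quotient. By (3.13), its norm on $\Omega$ is at most $16N^3(\deg q)\|q\|_\Omega/h$. This proves the bound on $\pi_j/\pi_i$.

Fix $\zeta$ with $\operatorname{dist}(\zeta,\Omega)\ge h$, and put
$$D_j=\max\{|q(\zeta)|:q\in\mathcal P_j,\ \|q\|_\Omega\le1\}\ge1.$$
Equation (3.14) gives $D_j\le20N^4|\pi_j(\zeta)|/h$ for $j\le N$.

For arbitrary $j\ge1$, perform the construction with $N=j$, and divide a polynomial $q\in\mathcal P_{2j}$ of norm one by the resulting polynomial of degree $j$. The quotient has norm at most $32j^4/h$, and the remainder has norm at most $1+32j^4/h$. Hence $D_{2j}\le96j^4D_j^2/h$.

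The numbers $\widetilde D_j=1536j^4D_j/h$ therefore satisfy $\widetilde D_{2j}\le\widetilde D_j^{\,2}$. Taking powers of a fixed polynomial shows that $e^{g_\Omega(\zeta)}\le\liminf D_j^{1/j}$. Iterating the doubling inequality now gives $e^{jg_\Omega(\zeta)}\le\widetilde D_j$, which is at most $M|\pi_j(\zeta)|$ for $1\le j\le N$. □

The next theorem allows general backward errors, including those that do not preserve Krylov structure. Suppose $\mathcal U_g=\mathcal X_g$, and let
$$C_1=\max_{0\ne\psi\in\mathcal P_{m-1}}\frac{\|\psi(A)P_bv\|}{\|\psi(A)P_gv\|}$$
be the starting vector constant of [1, 2].

**Theorem 3.6.** *Assume $\mathcal U_g=\mathcal X_g$. Let $\eta,h\in(0,1/2]$ and $\beta\in(0,1]$, and put*
$$\gamma=\min_{\lambda\text{ good}}g_{\Lambda_\eta^{+3h}}(\lambda),\qquad M_*=\Big(\frac2{\beta h}\Big)^{Cm}\|P_g\|^3(1+C_1).$$
*There is a periodic sequence of shifts, with $|\sigma_j|\le2$, for which the following holds. Let*
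$$\mathcal W_0=\mathcal K_m(A,v),\qquad \mathcal W_j=(A+E_j-\sigma_j)\mathcal W_{j-1},$$
*where $\|E_j\|\le\varepsilon\le\eta/M_*$ and $\|E_j|_{\mathcal X_g}\|\le\varepsilon_0\le\varepsilon$. Then, for all $T\ge0$,*
$$\delta(\mathcal X_g,\mathcal W_T)\le\frac{M_*}\eta\Big(e^{-(\gamma-\beta)T}+\varepsilon_0\Big). \tag{3.15}$$

*Proof.* We may assume $\gamma\ge\beta$, since otherwise (3.15) is trivial. The good eigenvalues then lie outside $\Lambda_\eta^{+3h}$. Put $\alpha=\beta/3$ and $\Omega=\Lambda_\eta^{+h}$.

Apply Lemma 3.5 with the least $N$ for which $\log M\le\alpha N$. Then $M\le(2/(\beta h))^C$. Repeat the shifts periodically, so that $\pi_{j+N}=\pi_N\pi_j$. Splitting a product at the ends of periods and using $|\pi_j|\le e^{jg_\Omega}$, we obtain for all $i\le j$
$$\|\pi_j/\pi_i\|_\Omega\le M,\qquad \Big|\frac{\pi_i(\zeta)}{\pi_j(\zeta)}\Big|\le M^2e^{-(g_\Omega(\zeta)-\alpha)(j-i)}\quad\text{if }\operatorname{dist}(\zeta,\Omega)\ge h.$$

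We transfer these bounds to $A$. The closed grid squares of side $h/2$ that meet $\Lambda_\eta$ lie in $\Omega$. Their union contains $\Lambda_\eta$ in its interior and has boundary length at most $32\pi/h$. Cauchy's formula gives $\|q(A_b)\|\le16\|q\|_\Omega/(h\eta)$ for every polynomial $q$. Since $q(A)P_b=P_bQq(A_b)Q^*$,
$$\|(\pi_j/\pi_i)(A)P_b\|\le K_b:=16M\|P_g\|/(h\eta).$$

For the good part, integrate over the boundary of the union of the disks of radius $h$ about the good eigenvalues. This contour has length at most $2\pi mh$ and distance at least $h$ from $\Omega$. Translating the polynomials in the definition of the Green's function shows that $g_\Omega\ge\gamma$ on it. The resolvent of $A|_{\mathcal X_g}$ has norm at most $3^{m-1}h^{-m}$ there, by the inequality $\|S^{-1}\|\le\|S\|^{m-1}/|\det S|$. Thus
$$\|(\pi_i/\pi_j)(A)P_g\|\le K_ge^{-(\gamma-\alpha)(j-i)},\qquad K_g:=(6/h)^mM^2\|P_g\|,$$
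where the rational function acts on $\mathcal X_g$ only.

The space $\mathcal W_0$ is the graph of a map $X:\mathcal X_g\to\mathcal X_b$ of norm $C_1$. Fix a unit vector $u\in\mathcal X_g$. For any vectors $f_1,\dots,f_T$, the problem
$$x_j=c_j(A-\sigma_j)x_{j-1}+f_j,\qquad x_0\in\mathcal W_0,\qquad P_gx_T=u$$
has the solution
$$P_gx_j=(\pi_j/\pi_T)(A)u-\sum_{i>j}(\pi_j/\pi_i)(A)P_gf_i,$$
$$P_bx_j=\pi_j(A)XP_gx_0+\sum_{i\le j}(\pi_j/\pi_i)(A)P_bf_i.$$
Set $\|f\|_*=\max_ie^{\alpha(T-i)}\|f_i\|$ and $K=2K_gK_b(1+C_1)/\alpha$. Summing geometric series, with $\gamma-2\alpha\ge\alpha$, gives
$$e^{\alpha(T-j)}\|P_gx_j\|\le K_g\big(e^{-(\gamma-\beta)(T-j)}+\|f\|_*/\alpha\big),$$
$$e^{\alpha(T-j)}\|P_bx_j\|\le K\big(e^{-(\gamma-\beta)T}+\|f\|_*\big).$$

Choose $C$ so that $M_*\ge4MKK_g\eta$. The affine map $f\mapsto(c_jE_jx_{j-1})_j$ has linear part of norm at most $2\varepsilon MK\le1/2$. It therefore has a fixed point, and this fixed point satisfies
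$$\|f\|_*\le2M\big(\varepsilon Ke^{-(\gamma-\beta)T}+\varepsilon_0K_g\big).$$
For this $f$ we have $x_T\in\mathcal W_T$, and
$$\|x_T-u\|=\|P_bx_T\|\le2Ke^{-(\gamma-\beta)T}+2MKK_g\varepsilon_0.$$
This proves (3.15). □

### 3.3. The Optimal Asymptotic Rate.

Errors of the form (2.2) with $k\ge m$ are covered by Theorem 3.6. Indeed, (2.2) shows that $Q^*p(A)w\mapsto p(A)(x_r-w)$, for $p\in\mathcal P_{m-1}$, is a well-defined linear map of norm at most $\varepsilon$. Extend it by zero to a matrix $E$. For the filter $z-\sigma_r$,
$$\mathcal K_m(A,x_r)=(I+EQ^*)(A-\sigma_r)\,\mathcal K_m(A,x_{r-1}).$$
The perturbation $EQ^*(A-\sigma_r)$ has norm at most $3\varepsilon$ and vanishes on $\mathcal X_g$. Thus (3.15) applies with $\varepsilon_0=0$.

**Corollary 3.7.** *Suppose the good eigenvalues are nonderogatory and $m\le\ell$. Let $\varepsilon,\beta,d\in(0,1]$, and let $H$ be as in Theorem 3.1. Each assertion below holds for at least nine tenths of the unit starting vectors. In each, assume that $0<\eta_\pm\le1/2$ and that the good eigenvalues have distance at least $d$ from $\Lambda_{\eta_-}$.*

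*(a) Put*
$$\eta_-=\varepsilon n^{-1/2}H^{-C\ell},\qquad \eta_+=\varepsilon\Big(\frac2{\beta d}\Big)^{Cm}\|P_g\|^3(1+C_1).$$
*If every component of $\Lambda_{\eta_-}$ has diameter at least $d$, then*
$$e^{-\beta}\rho(\eta_-)\ \le\ R_\ell(\varepsilon)\ \le\ e^{\beta}\rho(\eta_+).$$

*(b) If $m=1$, the same inequalities hold for $R_1(\varepsilon)$, with no assumption on components, whenever*
$$\eta_-\le\frac{\varepsilon^2}{n}\Big(\frac{\rho(\eta_-)}H\Big)^{C\ell},\qquad \varepsilon\le\frac{(\beta\eta_+/2)^C}{\|P_g\|^3(1+C_1)}.$$

*Proof.* For the lower bounds, apply Theorem 3.1 with $F=\Lambda_{\eta_-}$ and a good eigenvalue that attains $\rho(\eta_-)$. Use $r\le N_r$ and $\mathcal U_g\subseteq\mathcal X_g$.

For the upper bounds, note that $\mathcal U_g=\mathcal X_g$ for almost every $v$. We apply Theorem 3.6 with $3\varepsilon$ and $\beta/2$ in place of $\varepsilon$ and $\beta$.

In (a), each component of $\Lambda_{\eta_+}$ contains a component of $\Lambda_{\eta_-}$, and so has diameter at least $d$. Take $\eta=\eta_+$ and $h=c\beta^2d$. Then (2.5) gives $e^{-\gamma}\le e^{\beta/2}\rho(\eta_+)$.

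In (b), take $\eta=h=\eta_+/4$. Then $\Lambda_\eta^{+3h}\subseteq\Lambda_{\eta_+}$, so $e^{-\gamma}\le\rho(\eta_+)$. □

The pseudospectral level is a free parameter in [2]. Corollary 3.7 ties it to the size of the errors. The condition numbers of the individual good eigenvalues do not appear, and these eigenvalues may be defective.

Some hypothesis is needed to exclude very small unwanted sets. For example, if the minimal polynomial of $A$ has degree at most $\ell$, then $\mathcal K_\ell(A,v)$ already contains $\mathcal U_g$. The diameter condition serves this purpose in (a), and the factor $\rho(\eta_-)^{C\ell}$ does so in (b).

## 4. Examples.

Let $J$ be the upper triangular nilpotent Jordan block of order $n-1$. Let $f$ be nonconstant and analytic near the closed unit disk, with $|f|\le1$ on that disk. We consider
$$A=\begin{pmatrix}\lambda&0\\0&f(J)\end{pmatrix},\qquad|\lambda|\le1,\quad\lambda\ne f(0), \tag{4.1}$$
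with $\lambda$ as the good eigenvalue. Von Neumann's inequality gives $\|A\|\le1$, and $\|P_g\|=1$. In exact arithmetic, $n-1$ shifts at $f(0)$ remove the bad component entirely.

### 4.1. An Exact Rate for Toeplitz Matrices.

Put $F_\tau=\{f(\zeta):|\zeta|\le\tau\}$. As in Reichel and Trefethen [13], these sets describe the pseudospectra at exponentially small levels. For $0<\tau<1$,
$$F_\tau\subseteq\Lambda_\eta\ \text{ if }\eta\ge\frac{2\tau^{n-1}}{1-\tau},\qquad \Lambda_\eta\subseteq F_\tau^{+h}\ \text{ if }\eta<\frac{h\tau^n}n. \tag{4.2}$$
For the first inclusion, the row vector $u^*=(\zeta^{n-2},\dots,\zeta,1)$ satisfies $\|u^*(J-\zeta)\|=|\zeta|^{n-1}$, while $\|f[\zeta,J]\|\le2/(1-|\zeta|)$. For the second, if $z\notin F_\tau^{+h}$, then the $j$th Taylor coefficient of $1/(z-f)$ has modulus at most $\tau^{-j}/h$.

**Corollary 4.1.** *Fix $f$, $\tau\in(0,1)$, and $\lambda\notin F_\tau$ in (4.1). Let $n\to\infty$ with $\ell=o(n/\log n)$. For at least nine tenths of the unit starting vectors,*
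$$R_\ell(\tau^n)=e^{-g_{F_\tau}(\lambda)}+o(1).$$

*Proof.* Fix small $\beta$ and $h$, and fix $0<\tau_-<\tau<\tau_+<1$. We have $H=O(n)$, so $H^{C\ell}=e^{o(n)}$. By (4.2), Theorem 3.1(a) applies to the connected set $F_{\tau_-}$ for large $n$.

The vectors satisfying (3.11) have $C_1\le5\sqrt n$. For these vectors, Theorem 3.6 applies at a level $\eta=O(\sqrt n\,\tau^n)$, and $\Lambda_\eta\subseteq F_{\tau_+}^{+h}$ for large $n$. Hence
$$\exp\big(-\beta-g_{F_{\tau_-}}(\lambda)\big)\le R_\ell(\tau^n)\le\exp\big(\beta-g_{F_{\tau_+}^{+4h}}(\lambda)\big).$$
By (2.5), both bounds tend to $e^{-g_{F_\tau}(\lambda)}$ as $\beta,h\to0$ and $\tau_\pm\to\tau$. □

In this limit, neither adaptive shifts nor a subspace of dimension $o(n/\log n)$ improves on periodic shifts applied to a single vector.

### 4.2. Stagnation of Every Restart Rule.

Take $f(\zeta)=e^{4(\zeta-1)}$ and $\lambda=0$. The good eigenvalue is simple, leftmost, and perfectly conditioned. The only other eigenvalue is $e^{-4}$. Since $\|f(J)^{-1}\|\le e^8$, the good eigenvector is also well-conditioned, uniformly in $n$.

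**Corollary 4.2.** *There is an absolute $c>0$ such that the following holds for this matrix when $n$ is large, $0.9^n\le\varepsilon\le1$, and $\ell\le cn/\log n$. For at least nine tenths of the unit starting vectors and every restart rule, there are $\varepsilon$-errors of order $\ell$ for which*
$$\delta\big(\mathcal X_g,\mathcal K_\ell(A,x_r)\big)\ge\frac1{600\sqrt n}\qquad\text{for all }r\le e^{cn/\ell}.$$

*Proof.* The image under $f$ of the segment $[-i\pi/4,i\pi/4]$ is the circle $F=\{|z|=e^{-4}\}$. It surrounds $\lambda$, so $g_F(\lambda)=0$. By (4.2), $F\subseteq\Lambda_\eta$ for $\eta=12(\pi/4)^n$.

Take $d=e^{-4}$ and $\beta=e^{-cn/\ell}\le1/n$. For large $n$ we have $H=1/\beta$, and so $H^{C\ell}=e^{Ccn}$. Since $\log(0.9/(\pi/4))>0.13$, Theorem 3.1(a) applies when $c=0.1/C$ and $n$ is large. The conclusion follows from (3.1), as $\beta r\le1$ and $220e<600$. □

The unrestarted Arnoldi process ends within $n$ steps. For fixed $\ell$, restarting can thus be exponentially more expensive, even with exponentially small errors.

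## Conclusions.

Under the hypotheses of Corollary 3.7(a), the picture suggested by the bounds of [2] describes the best possible restart method for an individual matrix:

- the optimal rate is governed by the Green's function of the unwanted pseudospectrum, evaluated at the wanted eigenvalues;
- the relevant pseudospectral level is the size of the errors, up to the explicit factors in $\eta_\pm$;
- exact knowledge of the eigenvalues and iterates does not overcome this limit.

The lower bounds concern worst-case normwise errors. They do not assert that a particular floating point implementation commits those errors, and they do not cover methods that combine several independent starting vectors. It remains open to determine the optimal rate for errors of order $\ell$ when the pseudospectrum has many small components, some of which an implicit restart can deflate.
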